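# The Price of Local Linear Control in Constrained Ensembles of Bounded-Order Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear controllers are the standard way to make a heterogeneous ensemble reproduce a desired aggregate response under state and input constraints. We determine how much capacity this architecture can waste relative to the best causal controller, which may be nonlinear and centralized. We consider any number of stabilizable discrete-time linear agents with norm constraints. They measure a common scalar disturbance, which reaches them only through their controllers. The dimensions of each agent, the number of outputs and the order of the stable target are at most $n$. No damping or minimum-phase condition is imposed. For superpositions of steps, impulses and damped oscillations of bounded total amplitude, the loss is a factor depending only on $n$. If arbitrary bounded bursts of length $T$ are also allowed, the loss is at most $C\exp(C\sqrt{\log T})$ with $C=C(n)$. A two-output test case with $n=6$ shows that this growth is optimal up to the constant in the exponent. The upper bounds only require that each damped sinusoid can be served separately in open loop, and the resulting design also carries an $\mathcal H_\infty$ certificate.

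## I. Introduction

A dynamic virtual power plant divides a desired response among devices that cannot deliver it individually. Dynamic participation factors [2], [3] do so with local filters. Grontas, Fisher and Dörfler [1] optimize the division instead. They combine system level synthesis [4] with simple pole approximation [5], impose constraints for a collection of known disturbances, and solve the resulting convex program over a peer-to-peer network.

All these methods search over local linear controllers. If no such design is feasible, it is unclear whether the hardware is insufficient or the architecture is at fault. A central dispatcher could recognize the type of disturbance and reassign the devices accordingly, and its advantage might grow with the size and diversity of the ensemble.

Classical results do not settle this question. Nonlinear control cannot improve a single $\mathcal H_\infty$ objective [6], but an ensemble has one constraint per device. For peak objectives, nonlinear control can be strictly better [7]. The comparison of peak and energy gains in [8] loses a factor proportional to the order of the system, which here grows with the number of devices. In two-stage robust optimization, affine policies can lose nearly the square root of the dimension of the uncertainty [9].

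This work answers the question for ensembles of stabilizable linear agents with norm constraints and a commonly measured scalar disturbance. The agent dimensions, the number of outputs and the target order are bounded by $n$, and nothing else about the ensemble enters the bounds.

- For transients, local linear control loses a constant factor. Open-loop feasibility for one damped sinusoid at a time already yields one design that is safe for all of them and has bounded $\mathcal H_\infty$ gains (Theorem 1).
- When arbitrary bounded bursts of length $T$ are added, the worst-case loss is $\exp(\Theta(\sqrt{\log T}))$ for every fixed $n\ge6$ (Theorems 1 and 2). It is smaller than every power of $T$ and larger than every power of $\log T$.

To our knowledge, neither bound was previously known.

Model matching is a Bézout equation, and we use Uchiyama's corona theorem [10], [11]. It cannot be applied directly to the agents: corona bounds depend on an upper bound for the data and grow at least quadratically in the inverse of the lower bound [12]. Solvability conditions posed one reproducing kernel at a time appear in [13], and estimates for polynomial Bézout equations in [14]. Our new steps are to compress each open-loop plan into a partial solution of bounded degree, and to join these solutions on a domain that extends beyond the unit disk except near a thin set. The lower bound adapts tone reservation from communications. Its link with $L^1$–$L^2$ norm equivalence is due to Boche and Farrell [15]. We combine it with Rudin's fourth-moment argument [16] and a drift argument in the style of Blackwell [17].

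Section II formulates the problem. Section III constructs the controllers, Section IV gives the matching lower bound, and Section V concludes.

*Notation:* $\mathbb D$ is the open unit disk, $\mathbb T$ the unit circle, $\mathrm i$ the imaginary unit and $|\cdot|$ the Euclidean norm. Signals are indexed by a superscript $k\ge0$, and $\|\cdot\|_q$ is the $\ell^q$ norm. Transfer functions are written in the delay variable $\zeta=1/z$, so a rational function is stable if it has no pole in $\overline{\mathbb D}$. For $H=\sum_kh_k\zeta^k$ we set $\|H\|_1=\sum_k|h_k|$. The positive constants $c,C$ depend only on $n$ and may change between occurrences. For $a\in\mathbb D$ we put $s_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$, which satisfies

$$1-|s_a|^2=\frac{(1-|a|^2)(1-|\zeta|^2)}{|1-\bar a\zeta|^2},\qquad 1+\bar as_a=\frac{1-|a|^2}{1-\bar a\zeta}.\tag{1}$$

## II. Problem Formulation and Background

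Agents $i=1,\dots,N$ have real dynamics

$$x_i^{k+1}=A_ix_i^k+B_iu_i^k,\qquad y_i^k=C_ix_i^k+D_iu_i^k,\qquad x_i^0=0.$$

They measure a scalar disturbance $w$ and must achieve

$$\sum\nolimits_i y_i=\Phi_{\rm des}\,w.\tag{2}$$

Linear coupling equalities among devices are rows of (2) with zero target. The *load* of agent $i$ is the signal $\mathcal L_i^k=\|(x_i^k,u_i^k)\|_{(i)}$, where $\|\cdot\|_{(i)}$ is a norm whose unit ball is the agent's constraint set. A peak load of $\gamma$ thus means that the limits must be scaled by $\gamma$.

**Assumption 1.** Each pair $(A_i,B_i)$ is stabilizable, and $\Phi_{\rm des}$ is real, rational and stable. The dimensions of $x_i,u_i,y_i$ and the McMillan degree of $\Phi_{\rm des}$ are at most $n$. □

The *test signals* are the nonzero damped sinusoids

$$w^k=\operatorname{Re}(b\,p^k),\qquad b,p\in\mathbb C,\quad |b|\le1,\quad |p|<1.$$

For an integer $T\ge1$, a *burst* is a signal bounded by one and supported on $T$ consecutive steps. Let $\mathcal W_T$ be the pointwise-closed convex hull of all bursts and all delayed test signals. Thus $\mathcal W_1$ contains all superpositions of steps, impulses and oscillations of total amplitude at most one, with arbitrary onsets, frequencies and damping. Let $\mathcal W_\infty$ be the set of all signals bounded by one.

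A *causal controller* chooses all inputs at time $k$ as arbitrary functions of $w^0,\dots,w^k$. A *local linear design* has the form

$$u_i=K_ix_i+Q_iw,$$

with $A_i+B_iK_i$ Schur stable and $Q_i$ real, rational and stable. We define $\gamma_{\rm nl}(\mathcal W)$ and $\gamma_{\rm lin}(\mathcal W)$ as the infimum of $\sup_{w\in\mathcal W}\max_i\|\mathcal L_i\|_\infty$ over the controllers of each type that satisfy (2) on $\mathcal W$.

We compare both with an open-loop benchmark:

$$\tau=\sup_{w\text{ test signal}}\ \ \inf_{u\text{ satisfying (2)}}\ \max_i\ \min\Big\{\|\mathcal L_i\|_\infty,\ \frac{\|\mathcal L_i\|_2}{\|w\|_2}\Big\}.$$

Here every test signal is known in advance and has its own plan. Clearly

$$\tau\le\gamma_{\rm nl}(\mathcal W_T)\le\gamma_{\rm lin}(\mathcal W_T).\tag{3}$$

We rely on four known results.

**Lemma 1.**

1. A scalar stable rational $H$ of degree at most $n$ satisfies $\|H\|_1\le(2n+1)\sup_{\mathbb D}|H|$ [8].
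2. The right kernel of a rational matrix $G$ has a polynomial basis $\Theta$ with a polynomial left inverse $\Theta^\dagger$. If $G$ is polynomial of degree at most $n$ and has at most $n$ rows, one can take $\deg\Theta\le n^2$ [18].
3. Let a polynomial matrix $\Theta$ have full column rank on $|s|=\rho$. Then $\Theta^*\Theta=O^*O$ on that circle for a square polynomial matrix $O$ that is invertible on $|s|\le\rho$ and has $\deg O\le\deg\Theta$ (matrix Fejér–Riesz theorem [19]).
4. There are absolute constants $c_1,c_2$ with the following property. If finitely many holomorphic functions satisfy $0<\mu\le\max_\alpha|\Psi_\alpha|\le1$ on $\mathbb D$, then there are holomorphic $f_\alpha$ with $\sum f_\alpha\Psi_\alpha=1$ and $\sum|f_\alpha|\le c_1\mu^{-c_2}$ on $\mathbb D$ ([10]; see [11, Th. 3 and (1)]). □

In Lemma 1.2, the matrix $I-\Theta\Theta^\dagger$ vanishes on the kernel of $G$. Hence

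$$I-\Theta\Theta^\dagger=WG\quad\text{for some rational }W,\tag{4}$$

where $\Theta\Theta^\dagger=0$ if the kernel is trivial.

## III. Main Results

We now construct a local linear design from the open-loop plans. Throughout, Assumption 1 holds and $\gamma>\tau$ is finite. We exclude the trivial case $\Phi_{\rm des}=0$.

### A. Reduction to a Bézout Equation

A local feedback turns all constraints of an agent into an input constraint.

**Lemma 2.** For each agent there are a stabilizing $K_i$ and an invertible $V_i$ such that $v_i=V_i(u_i-K_ix_i)$ satisfies

$$c\|v_i\|_q\le\|\mathcal L_i\|_q\le C\|v_i\|_q,\qquad q\in\{2,\infty\},$$

along every trajectory from rest. □

*Proof.* Drop the index $i$. By John's ellipsoid theorem there is an invertible $E$ such that $e^k=E(x^k,u^k)$ satisfies $|e^k|\le\mathcal L^k\le\sqrt{2n}\,|e^k|$. Let $X$ and $K$ be the stabilizing Riccati solution and the optimal gain for the stage cost $|e^k|^2$. Completing the square gives an invertible $V$ with

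$$|e^k|^2+(x^{k+1})^\top Xx^{k+1}-(x^k)^\top Xx^k=|v^k|^2.$$

The stable map $U:v\mapsto e$ is therefore an isometry on $\ell^2$, so $U^*U=I$ on $\mathbb T$. By Lemma 1.1, its impulse response $(U_l)$ has absolute sum at most $C$. This gives the upper bound.

If $e\in\ell^q$, then $v\in\ell^q$, since $v^k$ is a fixed linear function of $e^k$. The identity $U^*U=I$ then gives $v^k=\sum_{l\ge0}U_l^\top e^{k+l}$, which proves the lower bound. ∎

Let $g_1,\dots,g_J$ be the columns of all the stable transfer matrices $v_i\mapsto y_i$. Put $\phi=\Phi_{\rm des}/(C_0\gamma)$, where $C_0=C_0(n)$ is fixed in the next proof. We seek solutions of

$$\sum\nolimits_j g_jH_j=\phi\tag{5}$$

with a bound on each $H_j$ that does not depend on $J$.

**Lemma 3.** For every $a\in\mathbb D$, equation (5) has a holomorphic solution on $\mathbb D$ with $|H_j|\le1/(1-|s_a|)$ for all $j$. □

*Proof.* The real and imaginary parts of $(\bar a^k)_{k\ge0}$ are test signals or zero. Let $v',v''$ be the transformed inputs of plans of value at most $\gamma$ for them, using the zero plan for a zero signal. By Lemma 2, each scalar component has either peak at most $C\gamma$ or $\ell^2$ norm at most $C\gamma(1-|a|^2)^{-1/2}$. Its generating function is thus bounded by

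$$C\gamma\max\Big\{\frac1{1-|\zeta|^2},\ \frac1{\sqrt{(1-|a|^2)(1-|\zeta|^2)}}\Big\}.$$

Denote generating functions by hats and set $H_j=(1-\bar a\zeta)(\hat v_j'+\mathrm i\hat v_j'')/(C_0\gamma)$. These functions solve (5). By (1) and $1-|a|^2\le2|1-\bar a\zeta|$, they obey the stated bound if $C_0$ is large enough. ∎

### B. Partial Solutions of Bounded Degree

The plans in Lemma 3 can be arbitrarily complicated. We replace each of them by a design of bounded degree that delivers a scalar multiple of the target.

**Lemma 4.** There is $d=d(n)\ge2$ with the following property. For all $a\in\mathbb D$ and $0<\varepsilon\le1/2$, there are scalar polynomials $\psi,P_1,\dots,P_J$ of degree at most $d$, with coefficients bounded by $\varepsilon^{-C}$, such that

$$\sum\nolimits_j g_j\,P_j(s_a)=\psi(s_a)\,\phi.\tag{6}$$

Moreover, $\psi(0)=1$ and $\psi$ has no zero in $|s|<1-\varepsilon$. □

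*Proof.* Use $s=s_a(\zeta)$ as the variable. Write $g_j=p_j/q_j$ and $\phi=p_0/q_0$, with vector polynomials $p_j$ and scalar polynomials $q_j$ of degree at most $n$. We can take $q_j(0)=1$ and $q_j$ free of zeros in $\overline{\mathbb D}$.

On $|s|\le\rho:=1-\varepsilon/2$ we have $(\varepsilon/2)^n\le|q_j|\le2^n$. Lemma 3 therefore gives functions $\tilde H_j=H_jq_0/q_j$, holomorphic on $\mathbb D$, with

$$\sum\nolimits_{j\ge1}p_j\tilde H_j=p_0,\qquad|\tilde H_j|\le M:=\varepsilon^{-C}\quad\text{on }|s|\le\rho.$$

We first remove the dependence on $J$. The compact set

$$Z=\Big\{\sum\nolimits_{j\ge1}t_jp_j:\ t_j\in\mathbb C,\ |t_j|\le1\Big\}$$

spans a space of dimension $n'\le n(n+1)$. Choose $b_1,\dots,b_{n'}\in Z$ that maximize the modulus of the determinant in this space (an Auerbach basis). By Cramer's rule, every element of $Z$ has coordinates of modulus at most one in this basis. Hence

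$$p_j=\sum\nolimits_l c_{jl}b_l,\quad\sum\nolimits_j|c_{jl}|\le1,\qquad b_l=\sum\nolimits_jt_{lj}p_j,\quad|t_{lj}|\le1.$$

Let $\kappa=\varepsilon/(M\sqrt{n'})$. Define $f=(f_0,\dots,f_{n'})^\top$ by $f_0=1$ and $f_l=\kappa\sum_jc_{jl}\tilde H_j$. Then $|f|^2\le1+\varepsilon^2$ on $|s|\le\rho$, and

$$[-\kappa p_0,\ b_1,\dots,b_{n'}]\,f=0.$$

Next we reduce the degree. Let $\Theta$ be the kernel basis of this matrix from Lemma 1.2, and take $O$ from Lemma 1.3. By (4), $f=\Theta v$ with $v=\Theta^\dagger f$ holomorphic. Put

$$\tilde f(s)=\Theta(s)O(s)^{-1}O(0)v(0).$$

This vector lies in the kernel and satisfies $\tilde f(0)=f(0)$. On $|s|=\rho$,

$$|\tilde f|=|O(0)v(0)|\le\max_{|s|=\rho}|Ov|=\max_{|s|=\rho}|f|\le\sqrt{1+\varepsilon^2}.$$

Since $\tilde f_0(0)=1$, the Schwarz lemma shows that $\tilde f_0$ has no zero in $|s|<\rho/\sqrt{1+\varepsilon^2}$. This disk contains $|s|<1-\varepsilon$.

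The polynomial $\det O/\det O(0)$ has degree at most $C$, equals one at the origin and has no zero in $|s|\le\rho$. It is therefore bounded by $C$ there. Consequently $F=\tilde f\det O/\det O(0)$ is a polynomial kernel vector whose degree and coefficients are at most $C$. The polynomials

$$\psi=q_0F_0,\qquad P_j=\kappa^{-1}q_j\sum\nolimits_{l\ge1}t_{lj}F_l$$

have all the required properties. ∎

### C. A Solution Beyond the Unit Disk

Each partial solution fails near at most $d$ points. We follow these points to finer scales. If the scale ratio is much larger than $d$, they accumulate only on a thin set.

**Lemma 5.** Let $R\ge R_0:=\max\{100,d^2\}$ and $\eta=\log d/\log R\le1/2$. There are an open set $\Omega$, star-shaped about the origin with $\mathbb D\subseteq\Omega\subseteq2\mathbb D$, and a 1-Lipschitz function $\delta:\mathbb T\to[0,3]$ such that:

1. For each $\xi\in\mathbb T$, the open disk with center $\xi$ and radius $\delta(\xi)/5$ lies in $\Omega$.
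2. For $\xi_0\in\mathbb T$ and $L,t>0$, the set $\{\xi\in\mathbb T:|\xi-\xi_0|\le L,\ \delta(\xi)<t\}$ has length at most $CL^\eta t^{1-\eta}$.
3. Equation (5) has a holomorphic solution on $\Omega$ with $|H_j|\le R^C$ for all $j$. □

*Proof.* Put $r_l=R^{-l}$ and $\varepsilon=1/(250R)$.

*Step 1: a tree of points.* We construct finite sets $X_l\subset\mathbb T$, starting from $X_0=\{1\}$. To a node $x\in X_l$ attach $a=(1-r_l)x$, the polynomials of Lemma 4, and $\Psi=\psi\circ s_a$. Note that

$$|1-\bar a\zeta|\le r_l+|\zeta-x|.\tag{7}$$

Consider a zero $b$ of $\Psi$ with $|b-x|\le10r_l$. If $|b|<1$, then (1) and (7) give

$$2\varepsilon\ge1-|s_a(b)|^2\ge\frac{1-|b|}{121r_l}.$$

So in every case $|b|\ge1-r_{l+1}$. Call $b/|b|$ a candidate of $x$. It lies within $20r_l$ of $x$.

Let $X_{l+1}$ be a maximal $r_{l+1}$-separated subset of all candidates of generation $l$. Assign to each chosen point one parent that proposed it. Every node has at most $d$ children, and all descendants of $x\in X_l$ lie within $21r_l$ of $x$.

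For every disk $\Delta$ of radius $L\ge r_l$ we claim

$$\#(X_l\cap\Delta)\le C(L/r_l)^\eta.\tag{8}$$

For $L\ge1$ this follows from $\#X_l\le d^l=r_l^{-\eta}$. Otherwise choose $m\le l$ with $r_{m+1}<L\le r_m$. The ancestors in $X_m$ of the points being counted are $r_m$-separated and lie in a disk of radius $22r_m$, so there are at most $C$ of them. The count is thus at most $Cd^{l-m}\le Cd\,(L/r_l)^\eta$.

*Step 2: the thin set.* Define

$$\delta(\xi)=\inf\{r_l+|\xi-x|:\ l\ge0,\ x\in X_l\}.$$

Statement 2 is trivial unless $t<L$ and $t\le1$. In that case let $l$ be the first index with $r_l<t$, so that $r_l\ge t/R$. If $\delta(\xi)<t$, then $\xi$ is within $t$ of a node of generation at least $l$, and hence within $22t$ of $X_l$. By (8) and $R^\eta=d$, the set in statement 2 is covered by $C(L/t)^\eta$ disks of radius $22t$. This proves statement 2.

*Step 3: the domain.* To each $x\in X_l$ attach the outward cone

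$$\Gamma_{l,x}=\{x(1+r_l/2+te^{\mathrm i\theta}):\ t\ge0,\ |\theta|\le\pi/4\}.$$

Let $\Omega$ be $2\mathbb D$ minus the closure of the union of these cones. Each cone misses $\mathbb D$ and is preserved by dilations with factor at least one. Hence $\Omega$ contains $\mathbb D$ and is star-shaped.

For $\xi\in\mathbb T$ and a point $\zeta$ of the cone, projection on the direction $x$ gives $|\zeta-\xi|\ge r_l/2+t/\sqrt2$. It follows that $r_l+|\xi-x|\le5|\zeta-\xi|$, which proves statement 1.

For $\zeta\in\Omega$, the number $\omega=1+r_l/2-\bar x\zeta$ satisfies $|\arg\omega|<3\pi/4$. Therefore

$$|1-\bar a\zeta|=\big|(1-r_l)\omega+r_l(1+r_l)/2\big|\ge r_l/3.$$

For $l\ge1$, the second identity in (1) now gives $|s_a|\le8$ on $\Omega$. The same bound holds for $l=0$, where $s_a=\zeta$. Thus, for every node, $\Psi$ and all $P_j(s_a)$ are holomorphic and bounded by $R^C$ on $\Omega$.

*Step 4: a lower bound.* Fix $\zeta\in\Omega$. Call generation $l$ near if some $x\in X_l$ has $|\zeta-x|\le8r_l$. Generation zero is near. Only finitely many generations are near, since otherwise $\zeta$ would be a limit of cone vertices. Take the last near generation $l$, such a node $x$, and its function $\Psi$. Write $r'=r_{l+1}$.

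Suppose that $\Psi$ had a zero $b$ with $|\zeta-b|<r'$. Then $b/|b|$ would be a candidate, and so it would lie within $r'$ of some $x'\in X_{l+1}$. Since $1-r'\le|b|\le3$, the point $b$ would be within $3r'$ of the ray $\{tx':t\ge1\}$. Hence $\zeta$ would be within $4.5r'$ of the central ray of $\Gamma_{l+1,x'}$. As $\zeta$ is outside this cone, its distance to the vertex would be at most $4.5\sqrt2\,r'$. This gives $|\zeta-x'|\le8r'$, contradicting the choice of $l$.

Every zero $b$ of $\Psi$ therefore satisfies $|\zeta-b|\ge r_l/R$. By (7),

$$|s_a(\zeta)-s_a(b)|=\frac{(1-|a|^2)|\zeta-b|}{|1-\bar a\zeta||1-\bar ab|}\ge\frac{|\zeta-b|}{9(9r_l+|\zeta-b|)}\ge\frac1{90R}.$$

By continuity the bound also covers $b=\infty$. Now $\psi(s)=\prod_m(1-s/s_m)$ has at most $d$ factors, and $|s_a(\zeta)|\le8$. Hence $|\Psi(\zeta)|\ge(c/R)^d$.

*Step 5: joining the partial solutions.* Let $\chi:\mathbb D\to\Omega$ be a Riemann map and let $t<1$. By Step 4 and compactness, finitely many nodes $\alpha$ satisfy $R^{-C}\le\max_\alpha|\Psi_\alpha|\le R^C$ on $\chi(t\mathbb D)$. Lemma 1.4, transported to this domain, gives $\sum f_\alpha\Psi_\alpha=1$ with $\sum|f_\alpha|\le R^C$.

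By (6), the functions $H_j=\sum_\alpha f_\alpha P_{j,\alpha}(s_{a_\alpha})$ solve (5), and they are bounded by $R^C$. Letting $t\to1$ and applying Montel's theorem proves statement 3. ∎

### D. Performance Analysis

A bound on $\mathbb D$ controls energy gains. The bound on the larger domain $\Omega$ also controls peaks.

**Lemma 6.** If $H=\sum h_k\zeta^k$ is holomorphic on $\Omega$ and $|H|\le1$ there, then for all $k\ge0$ and $|p|\le1$,

$$|h_k|\le C(k+1)^{\eta-1},\qquad\Big|\sum_{l=0}^kh_lp^{k-l}\Big|\le C.\qquad\square$$

*Proof.* The case $k=0$ is clear, so let $k\ge1$. We have $(1+\delta/10)^{-k}\le e^{-k\delta/20}$. Integrating the bound of Lemma 5.2 over level sets gives

$$\int_{|\xi-\xi_0|\le L}(1+\delta(\xi)/10)^{-k}\,|d\xi|\le CL^\eta k^{\eta-1}.\tag{9}$$

For $0<\lambda<1$, the contour $\xi\mapsto\lambda(1+\delta(\xi)/10)\xi$ lies in $\Omega$ and has an absolutely bounded Lipschitz constant. Apply Cauchy's formula for $h_k$ on this contour and let $\lambda\to1$ in the resulting estimate. Inequality (9) with $L=2$ gives the first claim.

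The second sum is a polynomial in $p$, so it suffices to bound it on $|p|=1+1/k$. It is the $k$th Taylor coefficient of $H(\zeta)/(1-p\zeta)$. For $\lambda$ close to one, the contour encloses the pole $1/p$, whose residue contributes at most $|p|^k\le e$.

Put $\xi_0=\bar p/|p|$. On the limiting contour we have $|1-p\zeta|\ge c(1/k+|\xi-\xi_0|)$. Split the circle at the distances $2^m/k$ from $\xi_0$. By (9), the contour integral is at most

$$C\sum_{m\ge0}\frac k{2^m}\Big(\frac{2^m}k\Big)^\eta k^{\eta-1}=C\sum_{m\ge0}2^{m(\eta-1)}\le C.\qquad\blacksquare$$

**Theorem 1.** Let Assumption 1 hold. For every $T\ge1$ and every finite $\gamma>\tau$, there is a local linear design that satisfies (2) for all disturbances and, for every agent,

$$\|\mathcal L_i\|_\infty\le\Lambda_T\gamma\quad(w\in\mathcal W_T),\qquad\|\mathcal L_i\|_2\le\Lambda_T\gamma\,\|w\|_2\quad(w\in\ell^2).$$

Here $\Lambda_T=C\exp(C\sqrt{\log T})$, and $C$ depends only on $n$. In particular,

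$$\tau\le\gamma_{\rm nl}(\mathcal W_T)\le\gamma_{\rm lin}(\mathcal W_T)\le\Lambda_T\,\tau.\qquad\square$$

*Proof.* Define the norm

$$\|H\|_*=\max\Big\{\sup_{\mathbb D}|H|,\ \ \sup_{k,\,|p|\le1}\Big|\sum_{l=0}^kh_lp^{k-l}\Big|,\ \ \sup_k\sum_{l=k}^{k+T-1}|h_l|\Big\}.$$

For a real filter, this norm bounds the energy gain and the peak response to every $w\in\mathcal W_T$. It satisfies $\|H\|_*\le\|H\|_1$ and $\|FH\|_*\le\|F\|_1\|H\|_*$.

Take the solution $H=(H_j)$ of Lemma 5 with $R=R_0\exp(\sqrt{\log T})$. A subscript $\lambda$ will denote evaluation at $\lambda\zeta$. Since $\Omega$ is star-shaped, Lemma 6 applies to every $H_{j,\lambda}$ with $0<\lambda\le1$, and gives

$$\|H_{j,\lambda}\|_*\le B:=R^CT^\eta/\eta\le C\exp(C\sqrt{\log T}).$$

It remains to make the solution rational without losing exactness. Apply Lemma 1.2 to $G=[g_1,\dots,g_J]$ and let $\Pi=\Theta\Theta^\dagger$, so that $G\Pi=0$. By (4), the function $H^\circ=(I-\Pi)H=W\phi$ is rational. It is bounded on $\mathbb D$ and hence stable, and it satisfies $GH^\circ=\phi$.

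For any polynomial vector $P$, the function $\tilde H=H^\circ+\Pi P$ is thus a stable rational solution of (5). Since $H=H^\circ+\Pi H$,

$$\tilde H-H_\lambda=(H^\circ-H^\circ_\lambda)+(\Pi-\Pi_\lambda)H_\lambda+\Pi(P-H_\lambda).$$

The first two terms tend to zero entrywise in $\|\cdot\|_*$ as $\lambda\to1$. For fixed $\lambda<1$, the third tends to zero along the Taylor polynomials $P$ of $H_\lambda$. We can therefore arrange $\|\tilde H_j\|_*\le2B$ for all $j$.

Because $G$ and $\phi$ are real, taking real parts of the Taylor coefficients preserves (5). It also preserves rationality and stability, and does not increase the norm. Use $C_0\gamma\tilde H_jw$ as the components of the signals $v_i$, and set $u_i=K_ix_i+V_i^{-1}v_i$. Lemma 2 gives the load bounds, and (3) gives the final statement. ∎

The same theorem covers constrained $\mathcal H_\infty$ matching when (2) cannot be met exactly.

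**Corollary 1.** Let Assumption 1 hold and let $\nu>0$. Suppose that, for each test signal, some input keeps all loads at most one and achieves $\|\sum_iy_i-\Phi_{\rm des}w\|_2\le\nu\|w\|_2$. Then a local linear design keeps all loads at most $C$ on $\mathcal W_1$ and has $\mathcal H_\infty$ matching error at most $C\nu$. □

*Proof.* Add a static agent with $y=u$ and load $|u|/\nu$, and let it supply the mismatch. The enlarged ensemble has $\tau\le1$. Apply Theorem 1 with $T=1$ and $\gamma=2$. ∎

**Remark 1.** In [1], the disturbance can also enter the state equations directly. Suppose that each agent then has a local linear law that holds its output at zero with peak load at most $\beta$ on $\mathcal W_T$. Subtracting these trajectories reduces the problem to ours and gives $\gamma_{\rm lin}\le\beta+\Lambda_T(\gamma_{\rm nl}+\beta)$ on $\mathcal W_T$. We make no claim for direct disturbance inputs without such laws.

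## IV. Test Case

We now show that the dependence on $T$ in Theorem 1 is optimal. All constants in this section are absolute.

**Theorem 2.** For every sufficiently large $T$, there is an ensemble of stable agents with two outputs that satisfies Assumption 1 with $n=6$ and has

$$\gamma_{\rm nl}(\mathcal W_\infty)\le9,\qquad\gamma_{\rm lin}(\mathcal W_T)\ge\exp(c\sqrt{\log T}).\qquad\square$$

The proof occupies the next four subsections.

### A. Frequencies and Signs

Let $L$ be the largest integer with $2^{4L(L+3)}\le T$. For large $T$ we have $L\ge4$ and $L\ge c\sqrt{\log T}$. Put

$$M=2^L,\qquad R=M^4,\qquad P=R^{L+1},$$

so that $T\ge R^{L+3}$. For a binary word $e$ of length $L$, let $m_e\in\{0,\dots,M-1\}$ be its integer value. Define

$$b_e=m_e+2Mm_e^2,\qquad\theta_e=\frac\pi2+2\pi\Big(\sum_{l=1}^Le_lR^{-l}+\frac{b_e}P\Big).$$

Here $b_e<2M^3$. The frequencies are distinct and close to $\pi/2$, and each is a multiple of $2\pi/P$. If two words share their first $l<L$ digits, their frequencies differ by at most $CR^{-l-1}$. If they differ within their first $l$ digits, their frequencies differ by at least $R^{-l}$.

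The sum $\theta_e+\theta_{e'}$ modulo $2\pi$ determines $b_e+b_{e'}$ modulo $R$, and hence exactly. This in turn determines $m_e+m_{e'}$ and $m_e^2+m_{e'}^2$, and therefore the unordered pair $\{e,e'\}$.

For $q\in\mathbb C^M$, let $f_q^k=\operatorname{Re}\sum_eq_e\exp(\mathrm i\theta_ek)$. Write $\langle\cdot\rangle$ for the mean over a period of length $P$. Orthogonality gives $\langle f_q^2\rangle=|q|^2/2$, and uniqueness of pair sums gives $\langle f_q^4\rangle\le2|q|^4$. By Hölder's inequality,

$$\frac{|q|}4\le\langle|f_q|\rangle\le|q|.\tag{10}$$

Finally, Hoeffding's inequality and a union bound over one period give signs $\sigma_e=\pm1$ with

$$\sup_k\Big|\sum\nolimits_e\sigma_e\exp(-\mathrm i\theta_ek)\Big|\le C\sqrt{M\log P}\le CL\sqrt M.\tag{11}$$

### B. Agent Models

For a word $\alpha$ of length $1\le l\le L$, let $\theta_\alpha$ be the frequency of $\alpha$ padded with zeros. Put $\beta_l=R^{-l-1/2}$ for $l<L$ and $\beta_L=R^{-L-2}$. Define the real resonators

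$$F_\alpha(\zeta)=\frac{\beta_l}{1-(1-\beta_l)\exp(\mathrm i\theta_\alpha)\zeta}+\frac{\beta_l}{1-(1-\beta_l)\exp(-\mathrm i\theta_\alpha)\zeta},$$

and let $F_\emptyset=1$. The target is $\Phi_{\rm des}=(1,0)^\top$. The ensemble consists of fewer than $3M$ single-input agents:

- one *static agent*, with transfer matrix $(0,1)^\top$;
- for each word $e$ of length $L$, one *leaf agent* $F_e\,(1,-\sigma_e)^\top$;
- for each word $\alpha$ of length less than $L$, two *branch agents* $G_\alpha(1,0)^\top$ and $G_\alpha(0,1)^\top$, where $G_\alpha=F_\alpha-F_{\alpha0}-F_{\alpha1}$.

Each agent has a stable realization of order at most six. We give it the norm $\max\{|u|,\epsilon|x|\}$, with $\epsilon>0$ so small that its peak load from rest equals its peak input. Telescoping yields

$$\sum\nolimits_\alpha G_\alpha+\sum\nolimits_eF_e=1.\tag{12}$$

### C. Nonlinear Control

Let $w\in\mathcal W_\infty$. The controller generates a scalar signal $v$ and stores

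$$q_e^k=\sum_{l<k}\exp(-\mathrm i\theta_el)\,(v^l-\sigma_ew^l).$$

Divide time into blocks of length $P$. If the stored vector is $q$ at the start of a block, set $v^k=-8\operatorname{sign}f_q^k$ throughout that block.

The increment $\Delta q$ over the block satisfies $|\Delta q|\le9P\sqrt M$. Write $\sigma q=(\sigma_eq_e)_e$. By (10),

$$\operatorname{Re}\sum_eq_e\overline{\Delta q_e}=\sum_{k\in\text{block}}\big(v^kf_q^k-w^kf_{\sigma q}^k\big)\le-2P|q|+P|q|.$$

Therefore

$$|q+\Delta q|^2\le|q|^2-2P|q|+81P^2M.$$

The norm cannot increase over a block that starts with $|q|\ge41PM$. It is thus at most $50PM$ at block boundaries, and at most $60PM$ at all times.

The impulse response of $F_e$ is $2\beta_L(1-\beta_L)^k\cos(\theta_ek)$. Summation by parts gives

$$\sum_e\|F_e(v-\sigma_ew)\|_\infty\le4\beta_LM\cdot60PM=\frac{240}{M^2}\le1.$$

Apply $w$ to all leaf agents and to the branch agents of the first output. Apply $-v$ to the branch agents of the second output. Apply

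$$v-\sum\nolimits_eF_e(v-\sigma_ew)$$

to the static agent. By (12), the aggregate output is exactly $(w,0)^\top$. All inputs are causal and bounded by nine, which proves the first bound of Theorem 2.

### D. Linear Control

Consider a linear design that satisfies (2) with peak load at most $\gamma$ on $\mathcal W_T$. Let $H_j=\sum_kh_{j,k}\zeta^k$ map $w$ to the input of agent $j$, where $j=0$ denotes the static agent.

Testing with bursts of signs shows that any $T$ consecutive coefficients of $H_j$ have absolute sum at most $\gamma$. With $\lambda=1-1/T$, it follows that

$$\sum\nolimits_k|h_{j,k}|\lambda^k\le\frac\gamma{1-\lambda^T}\le2\gamma.\tag{13}$$

Put $\zeta_e=\lambda\exp(-\mathrm i\theta_e)$. We claim that

$$F_\alpha(\zeta_e)=\mathbf 1\{\alpha\text{ is a prefix of }e\}+O(R^{-1/2}).$$

This is clear for the empty word, so let $\alpha$ have length $l\ge1$. If $\alpha$ is a prefix of $e$, the first denominator of $F_\alpha$ differs from $\beta_l$ by at most $|\theta_\alpha-\theta_e|+1/T\le C\beta_lR^{-1/2}$. Otherwise that denominator has modulus at least $cR^{-l}$. The second term of $F_\alpha$ is $O(\beta_l)$, since $\theta_\alpha+\theta_e$ is close to $\pi$. This proves the claim.

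At $\zeta_e$, every branch agent and every leaf agent other than $e$ therefore has gain $O(M^{-2})$. Evaluate the matching identity at $\zeta_e$ and multiply it by the row $(\sigma_e,1)$, which annihilates leaf agent $e$. By (13),

$$\sigma_e=H_0(\zeta_e)+O(\gamma/M).$$

Multiply by $\sigma_e$ and sum over $e$. Inequalities (11) and (13) give

$$M\le\sum_k|h_{0,k}|\lambda^k\Big|\sum_e\sigma_e\exp(-\mathrm i\theta_ek)\Big|+C\gamma\le C\gamma L\sqrt M.$$

Hence $\gamma\ge c\,2^{L/2}/L\ge\exp(c\sqrt{\log T})$ for large $T$. This completes the proof of Theorem 2. ∎

Since $\mathcal W_T\subseteq\mathcal W_\infty$, the two theorems combine as follows.

**Corollary 2.** Fix $n\ge6$. The smallest factor $\Lambda$ for which $\gamma_{\rm lin}(\mathcal W_T)\le\Lambda\,\gamma_{\rm nl}(\mathcal W_T)$ holds for all ensembles satisfying Assumption 1 is $\exp(\Theta(\sqrt{\log T}))$ as $T\to\infty$. □

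## V. Conclusion

We determined the worst-case price of local linear control for bounded-order agents with norm constraints, a bounded number of outputs and a measured scalar disturbance. The price is constant for transients and $\exp(\Theta(\sqrt{\log T}))$ when bursts of length $T$ are included. The upper bounds do not depend on the number of agents or on their poles, zeros and ratings. For transients, if the best local linear design misses the limits by more than a factor $C(n)$, then a single damped sinusoid already defeats every controller.

The constants in our proof are large, and we have not bounded the order of the resulting filters. The lower bound uses two outputs and lightly damped agents, so smaller losses may hold for narrower classes. The dependence on $n$ and the case of asymmetric constraints are left for future work.
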